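# Locally Private Sampling in High Dimensions via Diffusion Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to release one sample from a user's distribution under local differential privacy (LDP), with error measured in Wasserstein distance. Takakura, Liew and Hasegawa showed that every $\varepsilon$-LDP sampler is dominated, on all inputs, by a Wasserstein projection. Their algorithms enumerate the space, which leaves open whether this guarantee can be approached efficiently in high dimensions. We propose the *Diffusion Switching Mechanism (DSM)*, which follows a private diffusion model until a likelihood ratio reaches a threshold, and a public model afterwards. With budget $\varepsilon+2s$ and polynomially many score evaluations, its error in $\mathbb R^d$ is within a factor $\tilde O(\sqrt{1+(d+\varepsilon)/s})$ of the projection, up to a small additive term, for every input and every base measure. For log-concave base measures and $W_2$, an extra budget of $2\log\varepsilon$ gives the factor $2+O(1/\log\varepsilon)$ in every dimension. For general base measures we prove a matching lower bound: when $s\ge\log d$ and $\varepsilon+s\le cd$, the best factor attainable with polynomially many finite-precision score queries is $\Theta(\sqrt{d/s})$.

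## 1 Introduction

Local differential privacy (Dwork et al., 2006; Kasiviswanathan et al., 2011) lets users share information without trusting its recipient. In *private sampling*, a user holds a distribution, such as a dataset or a generative model fitted to it, and releases one point (Husain et al., 2020; Park et al., 2024; Zamanlooy et al., 2025).

Takakura et al. (2026) brought geometry into this problem. Their Wasserstein Projection Mechanism (WPM) replaces the input by the nearest distribution whose density with respect to a public base measure lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. They proved that every $\varepsilon$-LDP mechanism is dominated, input by input, by some WPM. This input-by-input guarantee is the reason to project, since the minimax value is already attained by drawing one point and randomizing it.

Two obstacles prevent the use of WPM for images or embeddings:

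- *Size of the projection.* The linear program and its entropic approximation have a variable for each pair of points. Discretizing a ball in $\mathbb R^d$ takes exponentially many points.
- *Access to the distributions.* High-dimensional distributions are usually known through estimated score functions. Privacy must hold even if the user's estimate is wrong.

We overcome both obstacles without solving a transport problem. The user runs their own diffusion sampler and tests sequentially whether its trajectory could have come from the public sampler. When the test stops, the public sampler completes the trajectory. Pure LDP follows from the stopping rule. Our main observation is that this test also detects Wasserstein distance: if *any* admissible distribution is close to the input, the test cannot stop until little noise remains.

The contributions are the following.

- We prove that DSM competes with the Wasserstein projection on every input, with no regularity assumption on either distribution (Theorem 1). For log-concave base measures the factor is dimension-free and tends to 2 (Theorem 2).
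- We implement DSM with polynomially many calls to estimated scores. The implementation satisfies pure LDP exactly (Theorem 3).
- We show that no private sampler making polynomially many finite-precision score queries improves the factor $\sqrt{d/s}$ by more than a constant (Theorem 4 and Corollary 2).

### 1.1 Related Work

**Locally private sampling.** The samplers of Park et al. (2024) and Zamanlooy et al. (2025) are minimax optimal for $f$-divergences, which ignore distances between points. Takakura et al. (2026) compute WPM on finite spaces and find the minimax base measure on the sphere. To our knowledge, no earlier efficient sampler competes with WPM on every input in high dimensions.

**Combining private and public generators.** Falling back on a public model is an established idea in private prediction (Ginart et al., 2022). Bounds relative to a safe model underlie copyright protection (Vyas et al., 2023; He et al., 2026). Cheng et al. (2026) account for the privacy of samplers that combine private and public denoisers. Adding noise and then denoising with a public model is used in compression (Theis et al., 2022) and private compression (Flamich et al., 2026). What we add is a comparison with the best private mechanism, and a proof that this comparison is tight.

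**Techniques.** We use stochastic localization (Eldan, 2013) in its observation form (El Alaoui and Montanari, 2022). The stopping rule is the test of Wald (1945). Lemma 2 is a stopping-time version of the familiar principle that Gaussian noise turns transport bounds into divergence bounds, used in privacy by Feldman et al. (2018). The discretization analysis extends the Girsanov method of Chen et al. (2023) to a random switching time. Xun and Price (2026) used random codebooks for query lower bounds in non-private diffusion sampling.

### 1.2 Notation

Let $\mathcal X$ be the closed Euclidean unit ball of $\mathbb R^d$. Other bounded sets are handled by rescaling. For a finite measure $m$, let $|m|$ be its mass and $\bar m=m/|m|$. We write $W_p$ for the Wasserstein distance of order $p\in[1,\infty)$ and $B$ for a standard Brownian motion in $\mathbb R^d$. Constants $c,C$ may change from line to line.

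## 2 Preliminaries

### 2.1 Private Sampling and Wasserstein Projection

A mechanism $\mathcal M:\mathcal P(\mathcal X)\to\mathcal P(\mathcal X)$ is *$\varepsilon$-LDP* if $\mathcal M[\mu]\le e^\varepsilon\mathcal M[\mu']$ for all $\mu,\mu'$. For a base measure $m$ with $e^{-\varepsilon/2}\le|m|\le e^{\varepsilon/2}$, define the LDP polytope and the error of WPM by
$$
Q_{m,\varepsilon}=\{\nu\in\mathcal P(\mathcal X):e^{-\varepsilon/2}m\le\nu\le e^{\varepsilon/2}m\},\qquad
\mathrm{OPT}_p=\min_{\nu\in Q_{m,\varepsilon}}W_p(\nu,\mu).
$$
A mechanism is $\varepsilon$-LDP if and only if its range lies in $Q_{m,\varepsilon}$ for some $m$ (Takakura et al., 2026).

Throughout, the benchmark $\mathrm{OPT}_p$ has budget $\varepsilon$, and DSM has budget
$$\varepsilon'=\varepsilon+2s,\qquad s>0.$$

### 2.2 Diffusion Sampling

Let $\xi$ be the coordinate process on $C(\mathbb R_+,\mathbb R^d)$. For a stopping time $\tau$, let $\mathcal F_\tau$ be generated by the stopped path. Let $P^x$ be the law of $\xi_u=ux+B_u$, and set $P^\rho=\int P^x\rho(dx)$ for a finite measure $\rho$. Thus $\xi_u/u$ is an observation of $x$ with noise variance $1/u$. Define
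$$
\Phi_u(x)=e^{\langle x,\xi_u\rangle-u|x|^2/2},\qquad
Z^\rho_u=\int\Phi_u\,d\rho,\qquad
\rho_u(dx)=\frac{\Phi_u(x)\rho(dx)}{Z^\rho_u}.
$$
The *denoiser* $a_\rho(u,z)$ is the mean of $\rho_u$ when $\xi_u=z$. It equals $z/u$ plus the score of the law of $\xi_u$, so denoiser queries and score queries are equivalent.

We use two standard consequences of Girsanov's theorem and Itô's formula.

**(F1)** On $\mathcal F_\tau\cap\{\tau<\infty\}$, we have $dP^x/dP^0=\Phi_\tau(x)$ and $dP^\rho/dP^0=Z^\rho_\tau$. Consequently, suppose $(X,X')\sim\pi$ is independent of $B$, $X\sim\rho$, and $\xi_u=uX+B_u$. Then on $\{\tau<\infty\}$ the conditional law of $(X,X')$ given $\mathcal F_\tau$ is $\Phi_\tau(x)\pi(dx,dx')/Z^\rho_\tau$.

**(F2)** We have $d\log Z^\rho_u=\langle a_\rho,d\xi_u\rangle-\frac12|a_\rho|^2du$, where $a_\rho=a_\rho(u,\xi_u)$. Hence $P^{\bar\rho}$ is the law of the diffusion $d\xi_u=a_\rho\,du+dB_u$.

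## 3 Proposed Method: Diffusion Switching Mechanism

### 3.1 Definition and Privacy

**Definition 1 (Diffusion Switching Mechanism).** Given an input $\mu$, set
$$
L_u=\log\frac{Z^\mu_u}{Z^m_u},\qquad \tau=\inf\{u:|L_u|\ge\varepsilon'/2\}.
$$
Draw $X\sim\mu$ and run $\xi_u=uX+B_u$ until time $\tau$. If $\tau=\infty$, release $Y=X$. Otherwise, release $Y\sim m_\tau$. We write $\mathcal D_{m,\varepsilon'}[\mu]$ for the law of $Y$.

Note that $\tau>0$, since $|L_0|=\bigl|\log|m|\bigr|\le\varepsilon/2$. Equivalently, DSM runs a diffusion with drift $a_\mu$ before $\tau$ and drift $a_m$ after $\tau$, and releases $\lim_u\xi_u/u$.

**Proposition 1.** *For every $\mu$, we have $\mathcal D_{m,\varepsilon'}[\mu]\in Q_{m,\varepsilon'}$. In particular, DSM is $\varepsilon'$-LDP.*

The proof is in Appendix B.

### 3.2 Uniform Near-Optimality

The guarantee depends on an intrinsic dimension of the output space $\mathcal V=\operatorname{supp}m$. Define
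$$
\|z\|_{\mathcal V}=\sup_{v\ne v'\in\mathcal V}\frac{\langle z,v-v'\rangle}{|v-v'|},\qquad w=\mathbb E\|B_1\|_{\mathcal V},
$$
with $\|\cdot\|_{\mathcal V}=0$ if $\mathcal V$ is a point. We always have $w^2\le d$. If $\mathcal V$ has $k$ points, then $w^2\le4\log k$.

**Theorem 1 (Arbitrary base measures).** *For all $m$, $\mu$, $p\ge1$ and $\alpha\in(0,\frac12]$,*
$$
W_p(\mathcal D_{m,\varepsilon'}[\mu],\mu)\le C\sqrt{\frac{w^2+\varepsilon'+\log(1/\alpha)}{s}}\;\mathrm{OPT}_p+\alpha,
$$
*where $C$ depends only on $p$ and $\min\{s,1\}$.*

The proof is in Appendix C. It shows that the noise level $\tau^{-1/2}$ at the switch is $O(\mathrm{OPT}_p/\sqrt s)$ in $L^p$. Both $X$ and $Y$ are then close to $\xi_\tau/\tau$.

The mechanism does not depend on $p$, $\alpha$ or $\mathrm{OPT}_p$, and the supports of $\mu$ and $m$ may be disjoint. By the characterization in Section 2.1, it therefore competes with all private mechanisms.

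**Corollary 1.** *For every $\varepsilon$-LDP mechanism $\mathcal M$ there is a base measure $m$ such that, for all $\mu$ and $p$, Theorem 1 holds with $W_p(\mathcal M[\mu],\mu)$ in place of $\mathrm{OPT}_p$.*

### 3.3 Log-Concave Base Measures

The dimension disappears when $m$ is, for example, uniform on a convex body or a Gaussian restricted to one. The input remains arbitrary.

**Theorem 2 (Dimension-free bound).** *If $\bar m$ is log-concave and $s\ge\max\{1,\log\varepsilon\}$, then for every $\mu$,*
$$
W_2(\mathcal D_{m,\varepsilon'}[\mu],\mu)\le\Bigl(2+\frac Cs\Bigr)\mathrm{OPT}_2,
$$
*where $C$ is an absolute constant.*

The proof is in Appendix D.

## 4 Practical Implementation

We now replace the denoisers by arbitrary measurable estimates $\hat a_\mu,\hat a_m:\mathbb R_+\times\mathbb R^d\to\mathcal X$. The estimate $\hat a_m$ is public.

> **Algorithm 1: DSM with estimated denoisers**
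>
> **Input:** $\hat a_\mu$, $\hat a_m$, mass $|m|$, budget $\varepsilon'$, step size $h$, number of steps $n$.
>
> 1. Set $\xi_0=0$, $\hat L_0=-\log|m|$ and $U=nh$.
> 2. For $j=0,\dots,n-1$, query $f=\hat a_\mu(jh,\xi_{jh})$ and $g=\hat a_m(jh,\xi_{jh})$. On $[jh,(j+1)h]$, run
> $$d\xi_u=(f\,1_{u<\hat\tau}+g\,1_{u\ge\hat\tau})\,du+dB_u,\qquad d\hat L_u=\langle f-g,d\xi_u\rangle-\tfrac12(|f|^2-|g|^2)\,du,$$
> where $\hat\tau$ is the first time that $|\hat L_u|=\varepsilon'/2$.
> 3. Return the point of $\mathcal X$ nearest to $\xi_U/U$.

Within a step and before the switch, $\hat L$ is a scalar Brownian motion with constant coefficients. It determines the component of $\xi$ along $f-g$, and the other components have independent Gaussian increments. A step therefore needs two queries, $O(d)$ operations, and one draw of the stopped time and position of a scalar Brownian motion in an interval. We work with real numbers and treat this draw as exact.

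**Theorem 3 (Polynomial implementation).**

*(i) For every fixed $\hat a_m$, $h$ and $n$, Algorithm 1 is $\varepsilon'$-LDP with respect to arbitrary changes of $\hat a_\mu$.*

*(ii) Let $\alpha\in(0,\frac12]$. There are $h$, $n$ and $\zeta$ with $n,\zeta^{-1}\le((d+\varepsilon')/\alpha)^{C}$, where $C$ depends only on $p$, such that the following holds. Suppose that for every $j<n$,*
$$
P^\mu\bigl(|\hat a_\mu-a_\mu|(jh,\xi_{jh})>\zeta\bigr)\le\zeta,\qquad
P^{\bar m}\bigl(|\hat a_m-a_m|(jh,\xi_{jh})>\zeta\bigr)\le e^{-\varepsilon'}\zeta .
$$
*Then the output law is within $\alpha$ of $\mathcal D_{m,\varepsilon'}[\mu]$ in $W_p$.*

The proof is in Appendix E. Uniform error $\zeta$ suffices in (ii). The cost is polynomial in $\varepsilon'$, whereas rejection sampling from $m$ can take $e^{\varepsilon'}$ trials. If $\mu$ and $m$ have at most $k$ atoms, an exact query costs $O(kd)$, so the total cost is linear in $k$.

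## 5 Optimality of the Approximation Factor

An *oracle sampler* knows $d$, $\varepsilon$ and $|m|$. It evaluates $\hat a_\mu$ and $\hat a_m$ at adaptively chosen arguments and returns a point of $\mathbb R^d$. Its other computation is unrestricted. Privacy is defined as in Theorem 3(i). We do not require its output law to lie in a polytope around $m$.

**Theorem 4 (Query lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\ge3$, $\ell\ge\log d$ and $\varepsilon+\ell\le cd$. For every $(\varepsilon+\ell)$-LDP oracle sampler making at most $e^\ell$ queries, there are $m$, $\mu$ and estimates with*
$$
\sup|\hat a_\mu-a_\mu|\le e^{-\ell},\qquad \sup|\hat a_m-a_m|\le e^{-\ell},
$$
*such that $\mathrm{OPT}_p\le C\sqrt{\ell/d}$ for all $p$, while the output law is at $W_1$-distance at least $1/80$ from $\mu$.*

The proof is in Appendix F. In the hard instance, the projection moves mass within close pairs of points. The two points of a pair mask each other in both denoisers, so a sampler that finds one is very unlikely to find the other.

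Say that a sampler has *factor $K$ at precision $\zeta$* if its $W_p$ error is at most $K\cdot\mathrm{OPT}_p+1/d$ whenever both estimates have uniform error at most $\zeta$.

**Corollary 2 (Optimal trade-off).** *Fix $p$ and a sufficiently large constant $A$. There is $c>0$ such that the following holds for $\varepsilon\ge3$, $s\ge\log d$ and $\varepsilon+s\le cd$. Among $(\varepsilon+2s)$-LDP oracle samplers with $d^A$ queries, the best factor at precision $d^{-A}$ is $\Theta(\sqrt{d/s})$.*

The upper bound follows from Theorems 1 and 3 with $\alpha=1/(2d)$. The lower bound follows from Theorem 4 with $\ell=As$, since $W_p\ge W_1$.

## 6 Conclusion

A sequential test between two diffusion models gives an exactly private sampler that competes with the Wasserstein projection on every input. With a constant-factor increase in budget, its factor is $\tilde O(\sqrt{1+d/\varepsilon})$ for $\varepsilon\ge1$. The dependence on dimension is unavoidable for general base measures and absent for log-concave ones.

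**Limitations and Future Work.** The results concern Euclidean costs and take the base measure as given. We have not optimized the polynomial in Theorem 3 or run experiments. The lower bound does not cover exact real-valued oracles. The optimal dependence on $s$ outside the range of Corollary 2 remains open.

## A Auxiliary Results

In this appendix, $C$ depends only on $p$ and $\min\{s,1\}$. For a pair $(X,X')$ independent of $B$, set $\xi_u=uX+B_u$, $\delta=X-X'$, and
$$
\Lambda_u=\log\frac{\Phi_u(X)}{\Phi_u(X')}=\langle\delta,B_u\rangle+\frac u2|\delta|^2 .
$$

**Lemma 1.** *For each $b>0$ there is a standard exponential variable $\mathcal E$, independent of $\delta$, such that*
$$
\Lambda_u\le b+\frac{u|\delta|^2}{2}\Bigl(1+\frac{\mathcal E}{b}\Bigr)\qquad\text{for all }u\ge0 .
$$

*Proof.* Given $\delta\ne0$, let $\mathcal E=2b|\delta|^{-2}\sup_{u>0}(\langle\delta,B_u\rangle-b)/u$. The process $\langle\delta,B_u\rangle$ crosses the line $b+ru$ with probability $\exp(-2br/|\delta|^2)$. Hence $\mathbb P(\mathcal E>x\mid\delta)=e^{-x}$. If $\delta=0$, use an independent exponential variable. ∎

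**Lemma 2 (Close distributions are distinguished late).** *Let $\rho,\rho'\in\mathcal P(\mathcal X)$ and let $\tau$ be any stopping time. Let $A\in\mathcal F_\tau$ be an event on which $0<\tau<\infty$ and $Z^\rho_\tau\ge e^sZ^{\rho'}_\tau$. Then*
$$
E^\rho[\tau^{-p/2}1_A]\le\bigl(C\,W_p(\rho,\rho')/\sqrt s\bigr)^p .
$$

*Proof.* Let $(X,X')$ be an optimal coupling of $\rho$ and $\rho'$. By (F1), on $A$,
$$
\mathbb E[e^{-\Lambda_\tau}\mid\mathcal F_\tau]=Z^{\rho'}_\tau/Z^\rho_\tau\le e^{-s}.
$$
Markov's inequality gives $\mathbb P(\Lambda_\tau\ge s/2\mid\mathcal F_\tau)\ge1-e^{-s/2}$ on $A$. When $\Lambda_\tau\ge s/2$, Lemma 1 with $b=s/4$ gives $1/\tau\le(2/s)|\delta|^2(1+4\mathcal E/s)$. Since $\tau$ and $A$ are $\mathcal F_\tau$-measurable,
$$
(1-e^{-s/2})\,\mathbb E[\tau^{-p/2}1_A]\le\mathbb E[\tau^{-p/2}1_A1_{\Lambda_\tau\ge s/2}]\le(2/s)^{p/2}\,\mathbb E|\delta|^p\;\mathbb E(1+4\mathcal E/s)^{p/2}.\qquad∎
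$$

**Lemma 3.** *For the stopping time of DSM, let $A_\pm=\{\tau<\infty,\ L_\tau=\pm\varepsilon'/2\}$. Then*
$$
E^\mu[\tau^{-p/2}1_{A_+}]\le(C\,\mathrm{OPT}_p/\sqrt s)^p,\qquad
E^\mu[\tau^{-p/2}1_{A_-}]\le e^{-s}(C\,\mathrm{OPT}_p/\sqrt s)^p .
$$

*Proof.* Let $\nu\in Q_{m,\varepsilon}$ attain $\mathrm{OPT}_p$. On every path, $e^{-\varepsilon/2}Z^m_u\le Z^\nu_u\le e^{\varepsilon/2}Z^m_u$.

On $A_+$ this gives $Z^\mu_\tau\ge e^sZ^\nu_\tau$, and Lemma 2 applies to $(\mu,\nu)$.

On $A_-$ it gives $Z^\nu_\tau\ge e^sZ^\mu_\tau$. By (F1), $E^\mu[\tau^{-p/2}1_{A_-}]\le e^{-s}E^\nu[\tau^{-p/2}1_{A_-}]$, and Lemma 2 applies to $(\nu,\mu)$. ∎

**Lemma 4.** *Let $x>0$, $\alpha\in(0,1)$ and $K=w+x+3\sqrt{\log(1/\alpha)}$. With probability at least $1-4e^{-x^2/2}$,*
$$
\|B_u/u\|_{\mathcal V}\le 2K/\sqrt u+3\alpha\qquad\text{for all }u\ge1 .
$$

*Proof.* The process $\tilde B_t=tB_{1/t}$ is a Brownian motion, and $\|\cdot\|_{\mathcal V}$ is a 1-Lipschitz seminorm. Lévy's maximal inequality and Gaussian concentration give, for each integer $j\ge0$,
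$$
\mathbb P\Bigl(\sup_{t\le4^{-j}}\|\tilde B_t\|_{\mathcal V}>2^{-j}\bigl(w+\sqrt{x^2+2j}\bigr)\Bigr)\le2e^{-x^2/2-j}.
$$
These probabilities sum to at most $4e^{-x^2/2}$. Outside these events, for all $t\le1$,
$$
\|\tilde B_t\|_{\mathcal V}\le2\sqrt t\,(w+x)+3\sqrt{t\log(1/t)} .
$$
The last term is at most $6\sqrt{t\log(1/\alpha)}$ if $t\ge\alpha^4$. Otherwise it is at most $3\alpha$, because $t\log(1/t)\le\sqrt t$. ∎

## B Proof of Proposition 1

By (F1), $e^{L_{u\wedge\tau}}$ is a $P^{\bar m}$-martingale with values in $[e^{-\varepsilon'/2},e^{\varepsilon'/2}]$. Denote its limit by $e^{L_\tau}$, and define the path measure $S=e^{L_\tau}P^m$. This measure agrees with $P^\mu$ on every $\mathcal F_{u\wedge\tau}$, and hence on $\mathcal F_\tau$. In particular, it is a probability measure.

Let $Y=\lim_u\xi_u/u$. Under $P^{\bar m}$, on $\{\tau<\infty\}$, the conditional law of $Y$ given $\mathcal F_\tau$ is $m_\tau$. The same holds under $S$, because the density of $S$ is $\mathcal F_\tau$-measurable. On $\{\tau=\infty\}$, $Y$ is a function of the stopped path, and under $P^\mu$ it equals $X$. Thus the pair (stopped path, $Y$) has the same law under $S$ as in Definition 1.

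The image of $P^m$ under $Y$ is $m$, and $e^{-\varepsilon'/2}P^m\le S\le e^{\varepsilon'/2}P^m$. This proves the proposition. ∎

We record two further consequences. First,
$$
S\le e^{\varepsilon'}P^{\bar m}.\tag{1}
$$
Second, by (F2), under $S$ the path is a diffusion with drift $a_\mu1_{u<\tau}+a_m1_{u\ge\tau}$.

## C Proof of Theorem 1

Let $\nu$ attain $\mathrm{OPT}_p$, and let $(X,X')$ be an optimal coupling of $\mu$ and $\nu$. Run Definition 1 from $X$. Set $x^2=2\log(8e^{\varepsilon'}\alpha^{-p})$ and take $K$ from Lemma 4.

Let $G$ be the event that, if $1\le\tau<\infty$, both $\|X-\xi_\tau/\tau\|_{\mathcal V}$ and $\|Y-\xi_\tau/\tau\|_{\mathcal V}$ are at most $2K/\sqrt\tau+3\alpha$. Lemma 4 bounds the failure probability for $X$ directly. For $Y$, note that $\xi_u-uY$ is a Brownian motion under $P^{\bar m}$, and use (1). Hence
$$
\mathbb P(G^c)\le4e^{-x^2/2}(1+e^{\varepsilon'})\le\alpha^p .
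$$

Both $X'$ and $Y$ lie in $\mathcal V$ almost surely, so $|X'-Y|=\|X'-Y\|_{\mathcal V}$. On $G\cap\{1\le\tau<\infty\}$ we therefore have
$$
|X-Y|\le2|X-X'|+\|X-Y\|_{\mathcal V}\le2|X-X'|+4K\tau^{-1/2}+6\alpha .
$$
The final bound also holds if $\tau<1$, since $|X-Y|\le2\le4K$. It holds if $\tau=\infty$, since then $X=Y$. Taking $L^p$ norms and applying Lemma 3 gives
$$
W_p(\mathcal D_{m,\varepsilon'}[\mu],\mu)\le(2+CK/\sqrt s)\,\mathrm{OPT}_p+8\alpha .
$$
Finally, $K^2\le C(w^2+\varepsilon'+\log(1/\alpha))$ and $\varepsilon'/s\ge2$. Replacing $\alpha$ by $\alpha/8$ finishes the proof. ∎

## D Proof of Theorem 2

We use Talagrand's inequality in the following form (Otto and Villani, 2000; Bobkov and Ledoux, 2000). If a probability measure $\gamma$ has density proportional to $e^{-u|x|^2/2}$ with respect to a log-concave measure, then $W_2^2(\rho,\gamma)\le(2/u)\,\mathrm{KL}(\rho\|\gamma)$ for all $\rho$. This applies to $\gamma=m_\tau$ with $u=\tau$.

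Take $\nu$ and $(X,X')\sim\pi$ as in Appendix C, with $p=2$. On $\{\tau<\infty\}$, let $\rho$ be the conditional law of $X'$ given $\mathcal F_\tau$.

**Step 1: Entropy at the switch.** By (F1), the conditional law of $(X,X')$ has log-density
$$
\log\frac{d\nu}{dm}(X')+\Lambda_\tau-L_\tau
$$
with respect to $\pi(dx\mid x')\,m_\tau(dx')$. The first term is at most $\varepsilon/2$. Moreover, $\varepsilon/2-L_\tau$ equals $-s$ on $A_+$ and $\varepsilon'-s$ on $A_-$. Data processing gives
$$
\mathrm{KL}(\rho\|m_\tau)\le\mathbb E[\Lambda_\tau-s\mid\mathcal F_\tau]+\varepsilon'1_{A_-}.
$$

**Step 2: Transport.** Lemma 1 with $b=s$ gives $(2/\tau)(\Lambda_\tau-s)\le|\delta|^2(1+\mathcal E/s)$. Talagrand's inequality and Lemma 3 now yield
$$
\mathbb E\bigl[W_2^2(\rho,m_\tau)1_{\tau<\infty}\bigr]\le\Bigl(1+\frac1s+\frac{C\varepsilon'e^{-s}}s\Bigr)\mathrm{OPT}_2^2\le\Bigl(1+\frac Cs\Bigr)\mathrm{OPT}_2^2 .
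$$
The last step uses $\varepsilon'e^{-s}\le2$.

On $\{\tau<\infty\}$, couple $Y\sim m_\tau$ optimally with $X'$, conditionally on $\mathcal F_\tau$. This does not change the law of $Y$. Since $|X-Y|\le|X-X'|+|X'-Y|1_{\tau<\infty}$, the error is at most $(1+\sqrt{1+C/s})\,\mathrm{OPT}_2$. ∎

## E Proof of Theorem 3

Regard $f$, $g$, $\hat L$ and $\hat\tau$ as functions of the path. Let $\hat S$ be the path law of the algorithm on $[0,U]$.

**Step 1: Privacy.** Let $\hat P$ be the path law when the drift $g$ is always used. It does not depend on $\hat a_\mu$. Girsanov's theorem gives
$$
d\hat S/d\hat P=|m|\exp(\hat L_{U\wedge\hat\tau})\in\bigl[|m|e^{-\varepsilon'/2},\,|m|e^{\varepsilon'/2}\bigr].
$$
This proves (i).

**Step 2: Drift error.** From now on we work under $S$. Its drift is $b=a_\mu1_{u<\tau}+a_m1_{u\ge\tau}$, and $B$ denotes its driving Brownian motion. The drift of $\hat S$ is $\hat b=f1_{u<\hat\tau}+g1_{u\ge\hat\tau}$. Put
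$$
r_u=|a_\mu-f|1_{u<\tau}+|a_m-g|,\qquad R^2=E_S\int_0^Ur_u^2\,du .
$$
The derivatives of $a_\rho$ in $z$ and $u$ are the posterior covariances $\operatorname{Cov}(X)$ and $-\operatorname{Cov}(X,|X|^2/2)$. Thus $a_\rho$ is 1-Lipschitz in each argument. Within a step, $E_S|\xi_u-\xi_{jh}|^2\le2h^2+2dh$.

The hypothesis on $\hat a_\mu$ transfers to $S$ on $\{jh<\tau\}$, because $S=P^\mu$ on $\mathcal F_\tau$. The hypothesis on $\hat a_m$ transfers by (1). All errors are at most 2. For $h,\zeta\le1$ we obtain $R^2\le CU(dh+\zeta)$.

Set $U=30(d+p+\varepsilon')/\alpha^2$ and $\beta=(\alpha/4)^p/12$. Choose $h=U/n$ and $\zeta$ so that
$$
(1+2\sqrt U)R\le\beta^4 .
$$
Polynomially large $n$ and $\zeta^{-1}$ suffice.

**Step 3: The first switch.** Let $\theta=\tau\wedge\hat\tau\wedge U$. Before $\theta$, the process $L-\hat L$ starts at zero, has diffusion coefficient at most $r_u$, and has drift at most $2r_u$ in absolute value. Hence $E_S|L_\theta-\hat L_\theta|\le(1+2\sqrt U)R\le\beta^4$. By Markov's inequality, the event
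$$
G=\Bigl\{\int_0^Ur_u^2\,du\le\beta^4,\quad|L_\theta-\hat L_\theta|\le\beta^3\Bigr\}
$$
has probability at least $1-2\beta$.

**Step 4: Between the switches.** Let $\theta'=(\tau\vee\hat\tau)\wedge U$. On $[\theta,\theta')$, exactly one of $L,\hat L$ has not yet reached $\pm\varepsilon'/2$. Call it $H$. There are two cases:

- If $H=L$, put $q=a_\mu-a_m$. Then $dH=\langle q,dB\rangle+\frac12|q|^2du$.
- If $H=\hat L$, put $q=f-g$. Then $dH=\langle q,dB\rangle+(\langle q,a_m-g\rangle-\frac12|q|^2)\,du$.

In both cases, $|b-\hat b|\le r+|q|1_{[\theta,\theta')}$ throughout $[0,U]$.

Suppose that $G$ holds and $\int_\theta^{\theta'}|q|^2du>\beta^3$. Then $H$ starts within $\beta^3$ of an endpoint determined by $\mathcal F_\theta$, and avoids it while its quadratic variation grows to $\beta^3$. By Cauchy–Schwarz, its total drift in this period is at most $\beta^3/2+\beta^{7/2}\le2\beta^3$.

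By the Dambis–Dubins–Schwarz theorem, this forces a scalar Brownian motion to stay below $3\beta^3$ until time $\beta^3$. By the reflection principle, that has probability at most $3\beta^{3/2}\le3\beta$. Consequently, with probability at least $1-5\beta$,
$$
I:=\int_0^U|b-\hat b|^2du\le4\beta^3 .
$$

**Step 5: Conclusion.** On $\mathcal F_U$ we have $\log(d\hat S/dS)=J-I/2$, where $J=\int_0^U\langle\hat b-b,dB\rangle$. Stopping this integral at quadratic variation $4\beta^3$ and applying Chebyshev's inequality gives $S(|J|>\beta,\ I\le4\beta^3)\le4\beta$. Thus $\log(d\hat S/dS)\ge-3\beta$ with probability at least $1-9\beta$, and
$$
\mathrm{TV}(S,\hat S)=E_S(1-d\hat S/dS)_+\le12\beta .
$$
The laws of the returned point under $S$ and $\hat S$ are therefore within $2(12\beta)^{1/p}=\alpha/2$ in $W_p$.

It remains to compare the returned point with $Y$ under $S$. Projection onto $\mathcal X$ does not increase the distance to $Y$. With $p'=p+\varepsilon'$, inequality (1) gives
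$$
\|\xi_U/U-Y\|_{L^p(S)}\le e^{\varepsilon'/p'}\|B_U/U\|_{L^{p'}}\le e\sqrt{(d+p')/U}\le\alpha/2 .\qquad∎
$$

## F Proof of Theorem 4

Let $\sigma$ be the uniform measure on the unit sphere. We use the following cap bound (Ball, 1997): for a unit vector $e\in\mathbb R^k$ and $t\ge0$, the cap $\{\langle\cdot,e\rangle\ge t\}$ of the unit sphere has measure at most $e^{-kt^2/2}$.

Taking $c$ small forces $d$ to be large. Below, $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters. Set
$$
N=\lceil e^{d/8}\rceil,\quad\kappa=e^{-2\ell},\quad\lambda=e^\varepsilon/8,\quad M=\lambda e^{11\ell},\quad\Delta=200\sqrt{\ell/d},\quad\gamma=\Delta^2/32 .
$$
For small $c$ we have $\Delta\le1/8$ and $M/N\le e^{-d/10}$.

Define $t_*$ by $\sigma\{\langle\cdot,e\rangle\ge t_*\}=M/N$. A coordinate has density at least $\frac12(8/9)^{d/2}$ on $[\frac14,\frac13]$, so this interval has probability greater than $e^{-d/10}$. Hence $t_*\ge1/4$.

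**Step 1: A random instance.** For $i\le N$, independently draw a uniformly random pair of unit vectors $(x_i,y_i)$ at distance $\Delta$. Give each pair an independent type, with the following weights on $(x_i,y_i)$.

| Type | Probability | Public weights | Private weights | Sign $\chi_i$ |
|---|---|---|---|---|
| 0 | $1-2\kappa/\lambda$ | $(\kappa,0)$ | $(\kappa,0)$ | $0$ |
| 1 | $\kappa/\lambda$ | $(\kappa,1)$ | $(\lambda\kappa,\lambda)$ | $-1$ |
| 2 | $\kappa/\lambda$ | $(\kappa,1)$ | $(\lambda,\lambda)$ | $+1$ |

Let $\omega_{\rm pub}$ and $\omega_{\rm priv}$ be the resulting weighted sums of point masses, divided by $N$. Their means are $b_{\rm pub}\sigma$ and $b_{\rm priv}\sigma$ for constants $b_{\rm pub},b_{\rm priv}\ge\kappa$. We write $(\omega,b)$ for either pair.

Let $\mu$ and $\bar m$ be the normalizations of $\omega_{\rm priv}$ and $\omega_{\rm pub}$. Give $m$ the deterministic mass $|m|=e^{\varepsilon/2}b_{\rm pub}/(2b_{\rm priv})$.

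Let $\psi:\mathbb R^d\to[0,1]$ be the radial 8-Lipschitz function equal to 1 for $|z|\le1/8$ and to 0 for $|z|\ge1/4$. Our test function is
$$
T(z)=\sum_i\chi_i\,\psi(z-x_i).
$$

**Step 2: A good event.** We claim that the following three properties hold with probability $1-o(1)$. Call their intersection $\mathcal G$.

- (a) $|x_i-x_j|>1/2$ for all $i\ne j$.
- (b) $\int T\,d\mu\ge1/5$.
- (c) For both choices of $(\omega,b)$ and every cap $\Gamma$ with $\sigma(\Gamma)\ge M/N$,
$$\Bigl|\int_\Gamma(1,v)\,(\omega-b\sigma)(dv)\Bigr|\le\kappa b\,\sigma(\Gamma).$$

For (a), let $\Pi$ count the pairs $i<j$ that violate it. The cap bound gives $\mathbb E\Pi\le N^2e^{-3d/8}=o(1)$. We note for later that $\sum_i\psi(z-x_i)\le1+\Pi$ for all $z$.

Under (a), $T$ is 8-Lipschitz and $T(x_i)=T(y_i)=\chi_i$. Let $n_t$ count the pairs of type $t$. Since $N\kappa/\lambda\to\infty$, each $n_t$ is within a factor $1+o(1)$ of its mean with probability $1-o(1)$. Then (b) follows from
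$$
\int T\,d\mu=\frac{2\lambda n_2-\lambda(1+\kappa)n_1}{\kappa n_0+\lambda(1+\kappa)n_1+2\lambda n_2}=\frac14+o(1).
$$

For (c), discretize directions and heights with mesh $N^{-2}$. This gives $e^{O(d^2)}$ caps. Every cap $\Gamma$ lies between two of them, $\Gamma_-\subseteq\Gamma\subseteq\Gamma_+$, with $\sigma(\Gamma_+\setminus\Gamma_-)\le C\sqrt d/N^2\le1/N$.

Fix a discretized cap $\Gamma'$ of measure at least $M/(2N)$ and one of the $d+1$ coordinates. The integral against $\omega$ is an average of $N$ independent terms. Each is bounded by $2\lambda$ and has second moment at most $2\lambda b\sigma(\Gamma')$. Put $\eta=\kappa/(10d)$. By Bernstein's inequality, a deviation larger than $\eta b\sigma(\Gamma')$ has probability at most
$$
2\exp(-c'\eta^2\kappa M/\lambda)\le2\exp(-c''d^3),
$$
with $c',c''$ absolute. A union bound covers all these caps and coordinates. Comparing $\Gamma$ with $\Gamma_\pm$ then bounds the left side of (c) by
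$$
\bigl((\sqrt{d+1}+6)\eta+3/M\bigr)b\sigma(\Gamma)\le\kappa b\sigma(\Gamma).
$$

**Step 3: The projection is accurate.** Let $\nu$ give each pair its $\mu$-mass, divided within the pair in proportion to $m$. Then $W_p(\mu,\nu)\le\Delta$ for all $p$.

For each pair, the ratio of total private weight to total public weight lies in $[1,2\lambda]$. On $\mathcal G$, property (c) for the whole sphere shows that $|\omega_{\rm pub}|/|\omega_{\rm priv}|$ is within a factor 2 of $b_{\rm pub}/b_{\rm priv}$. Therefore
$$
d\nu/dm\in[e^{-\varepsilon/2},\,8\lambda e^{-\varepsilon/2}]=[e^{-\varepsilon/2},e^{\varepsilon/2}],
$$
and $\mathrm{OPT}_p\le\Delta$.

**Step 4: The oracles.** On the sphere, the denoiser does not depend on $u$. It equals $F_1(z)/F_0(z)$, where
$$
F(z)=(F_0,F_1)(z)=\int e^{\langle z,v\rangle}(1,v)\,\omega(dv).
$$
Split $e^{\langle z,v\rangle}$ into
$$
\mathrm{low}_z(v)=\min\{e^{\langle z,v\rangle},e^{t_*|z|}\},\qquad\mathrm{top}_z(v)=(e^{\langle z,v\rangle}-e^{t_*|z|})_+ .
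$$
Write $\hat z=z/|z|$, and let $v'$ denote the partner of a point $v$ in its pair. We say that:

- $z$ *exposes* $v$ if $|z|\ge d/40$ and $\langle\hat z,v\rangle\ge t_*$;
- $z$ *masks* $v$ if the pair has type 1 or 2 and $\langle\hat z,v'-v\rangle>\gamma$.

Define $\hat a(u,z)=\hat F_1(z)/\hat F_0(z)\in\mathcal X$, where
$$
\hat F(z)=b\int\mathrm{low}_z(v)(1,v)\,\sigma(dv)+\sum_{v\text{ exposed, not masked}}\omega(\{v\})\,\mathrm{top}_z(v)(1,v).\tag{2}
$$

On $\mathcal G$, the difference $F-\hat F$ has three sources.

1. The function $\mathrm{low}_z$ is a positive mixture of indicators of caps of measure at least $M/N$. By (c), replacing $\omega$ by $b\sigma$ changes its integral by at most $\kappa b\int\mathrm{low}_z\,d\sigma\le2\kappa F_0$.
2. If $|z|<d/40$, all top terms are omitted. Their sum has norm at most $2\sqrt2\,e^{|z|}bM/N$, while $F_0\ge e^{-|z|}b/2$. The ratio is at most $6e^{-d/20}\le\kappa$.
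3. If $|z|\ge d/40$, only masked points have nonzero omitted terms. A masked point satisfies $\omega(\{v\})e^{\langle z,v\rangle}\le\kappa^{-1}e^{-\gamma d/40}\omega(\{v'\})e^{\langle z,v'\rangle}$. Since $\gamma d/40\ge31\ell$, these terms total at most $\kappa F_0$.

Thus $|F-\hat F|\le3\kappa F_0$. Since $|\hat a|\le1$, we have $F_0|a-\hat a|\le|F_1-\hat F_1|+|F_0-\hat F_0|$. Both oracles therefore have uniform error at most $6\kappa\le e^{-\ell}$.

**Step 5: The sampler sees at most one point of a pair.** We no longer condition on $\mathcal G$. Let $O$ be the sampler's output. Fix $i$, and let $O^i_t$ be its output when the type of pair $i$ is set to $t$ and all other randomness is unchanged.

Consider three auxiliary runs with the same coins. They change only the contribution of pair $i$ to the sum in (2).

- Run $\varnothing$ omits both points.
- Run $y_i$ omits $x_i$. It includes $y_i$ whenever exposed, with public weight 1 and private weight $\lambda$.
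- Run $x_i$ omits $y_i$. It includes $x_i$ whenever exposed, with public weight $\kappa$ and private weight $\lambda$. Call its output $O^i_x$.

For $v\in\{x_i,y_i\}$, call a query $z\ne0$ *ambiguous for $v$* if $\langle\hat z,v\rangle\ge1/8$ and $\langle\hat z,v-v'\rangle\le\gamma$. For types 1 and 2, any other query either exposes neither point, or masks $v'$ and not $v$. Induction over the queries gives two facts:

- If run $y_i$ makes no query ambiguous for $y_i$, it coincides with the true runs of both types 1 and 2.
- If run $x_i$ makes no query ambiguous for $x_i$, it coincides with the true run of type 2.

Let $H_v$ be the event that some query of run $\varnothing$ exposes $v$. This run is independent of $v$, so $\mathbb P(H_v)\le e^\ell M/N$. Let $J_v$ be the event that $H_v$ holds and run $v$ makes a query ambiguous for $v$.

Given $v$, write $v'=(1-\Delta^2/2)v+\Delta'e$, where $0<\Delta'\le\Delta$ and $e$ is uniform on the unit sphere of $v^\perp$. Neither $H_v$ nor run $v$ depends on $e$. An ambiguous query must satisfy $\Delta'\langle\hat z,e\rangle\ge\Delta^2/16-\gamma$, and hence $\langle\hat z,e\rangle\ge\Delta/32$. For each query this has conditional probability at most $\exp(-(d-1)\Delta^2/2048)\le e^{-15\ell}$. Therefore
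$$
\mathbb P(J_v)\le e^{2\ell}(M/N)e^{-15\ell}=\lambda\kappa/N .
$$

Suppose neither $J_{x_i}$ nor $J_{y_i}$ occurs. If $H_{y_i}$ holds, then $O^i_1=O^i_2$. If neither $H_{x_i}$ nor $H_{y_i}$ holds, both true runs coincide with run $\varnothing$, so again $O^i_1=O^i_2$. In the remaining case $H_{x_i}$ holds, and $O^i_2=O^i_x$. Consequently,
$$
\mathbb E\bigl[\psi(O^i_2-x_i)-\psi(O^i_1-x_i)\bigr]\le\frac{2\lambda\kappa}N+\mathbb E\,\psi(O^i_x-x_i).\tag{3}
$$

**Step 6: Privacy.** Run $x_i$ has the same public oracle as the true run of type 0. Apply privacy conditionally on the instance, and recall that type 0 has probability at least $1/2$. This gives
$$
\mathbb E\,\psi(O^i_x-x_i)\le e^{\varepsilon+\ell}\,\mathbb E\,\psi(O^i_0-x_i)\le2e^{\varepsilon+\ell}\,\mathbb E\,\psi(O-x_i).
$$
Multiply (3) by $\kappa/\lambda$ and sum over $i$. The left side becomes $\mathbb E\,T(O)$, so
$$
\mathbb E\,T(O)\le2\kappa^2+16\kappa e^\ell\,\mathbb E(1+\Pi)=o(1).
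$$
Since $|T|\le1+\Pi$, we also have $\mathbb E[T(O)1_{\mathcal G}]\le o(1)$. Some instance in $\mathcal G$ therefore satisfies $\mathbb E\,T(O)\le1/10$, where the expectation is over the sampler's coins.

For this instance, $T$ is 8-Lipschitz and $\int T\,d\mu\ge1/5$. The output law is thus at $W_1$-distance at least $1/80$ from $\mu$. Steps 3 and 4 give the remaining claims. ∎
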